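# Fading Counterfactual Effects: An Ordered Road Coloring Theorem for Noise-Monotonic Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Noise monotonicity identifies counterfactual effects in multi-agent Markov decision processes once the states and actions are totally ordered. However, a poorly chosen ordering can make an action counterfactually decisive forever, even though its effect on the state distribution vanishes after two steps. We ask whether reordering the states can always remove this artifact. Our main result answers the underlying question for Markov chains: a finite chain has an ordering under which its inverse-CDF coupling coalesces if and only if the chain is ergodic. We deduce conditions under which one time-independent ordering makes total counterfactual effects and agent-specific effects decay exponentially. The result also strengthens Trahtman's road coloring theorem, since a synchronizing coloring can always be obtained by ordering the vertices and coloring each vertex's out-edges in the order of their heads.

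## 1 Introduction

Retrospective analysis of a decision requires a model of how the same random events would have unfolded had an agent acted differently. Triantafyllou et al. (2024a) obtain such a model for multi-agent Markov decision processes (MMDPs) from *noise monotonicity*: each variable is a nondecreasing function of its noise, with respect to a total ordering of its values. Categorical states often have no natural ordering, so the analyst must choose one. Their experiments show that this choice can affect the estimates.

To see how much it can matter, consider a patient with three possible conditions, which evolve under the standard treatment according to

$$P=\begin{pmatrix}1/2&1/2&0\\ 0&1/2&1/2\\ 1/2&1/2&0\end{pmatrix}.\tag{1}$$

The rows of $P^2$ are equal, so the initial condition has no statistical influence after two steps. Now impose noise monotonicity with the ordering $1<2<3$. Low noise sends $(1,2,3)$ to $(1,2,1)$, and high noise sends it to $(2,3,2)$. If exactly one of the factual and counterfactual patients is in condition 2, this remains true forever. The model therefore holds one early action responsible for arbitrarily distant outcomes. Under the ordering $2<1<3$, low noise sends every condition to 2, and the effect dies out exponentially.

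Our objective is to determine whether such a repair always exists. The difficulty is that one ordering controls every row of the transition matrix at every time-step. We make the following contributions.

**Fading Effects.** (Section 3) We formalize the decay of counterfactual effects and exhibit three different ways in which it can fail.

**Coalescence.** (Section 4) We prove that every ergodic finite Markov chain has an ordering under which all of its counterfactual worlds eventually merge. We apply this to total and agent-specific effects.

**Connections to Road Coloring.** (Section 5) We derive an ordered form of the road coloring theorem. We also show that inverse transform sampling always suffices for coupling from the past, after the states are suitably enumerated.

### 1.1 Related Work

This paper relates to work on *counterfactual inference in MDPs*. Agent-specific effects were introduced by Triantafyllou et al. (2024a) and used for effect decomposition by Triantafyllou et al. (2024b). Oberst and Sontag (2019) point out that inverse-CDF counterfactuals depend on the ordering, and propose the Gumbel-max model instead. Kazemi et al. (2024) study when the observed trajectory stops influencing the counterfactual one, and Lally et al. (2025) bound counterfactuals over many compatible models. We ask instead whether the noise-monotonic class always contains a model in which the *intervention* stops mattering.

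The closest results concern *coalescing couplings*. Yano and Yasutomi (2010) show that every irreducible aperiodic chain has some coalescing representation by random maps. Grimmett and Holmes (2021, 2025) study which couplings coalesce and into how many classes. These results allow arbitrary random maps. Noise monotonicity allows at most $|V|!$ couplings on a state space $V$, and we show that one of them already works.

From a technical point of view, we build on the solution of the *road coloring problem* of Adler et al. (1977). Stable pairs and induction through their quotient are due to Culik et al. (2002). Lemma C.1 is due to Trahtman (2009), and Lemma C.3 adapts his edge exchanges. Those arguments recolor individual vertices independently, which an ordering does not permit. Our last step uses an averaging argument of the kind found in Friedman (1990) and Béal et al. (2011). Recent variants of road coloring concern complete reachability (Volkov and Zhu, 2026) and graphs all of whose colorings synchronize (D'Angeli and Rodaro, 2026). To our knowledge, colorings induced by a vertex ordering have not been considered.

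## 2 Framework and Preliminaries

### 2.1 Markov Chains and Quantile Maps

Let $P$ be a stochastic matrix on a finite set $V$. We call $P$ *ergodic* if the rows of $P^k$ converge to a common distribution. Equivalently, $P$ has exactly one closed communicating class, and this class is aperiodic.

A total ordering $\sigma$ of $V$ defines the *quantile maps*

$$f_u(v)=\min\Big\{y:\ \sum_{y'\le y}P(v,y')\ge u\Big\},\qquad u\in(0,1].$$

There are finitely many distinct such maps, and each occurs on an interval of positive length. We call the values $u$ *letters*. A *word* is a finite sequence of letters, and it acts on $V$ by applying the corresponding maps in turn.

**Coalescence.** An ordering is *coalescing* if some word acts as a constant map. Equivalently, copies of the chain started from all states and driven by the same i.i.d. uniform noise merge almost surely.

**Stability.** States $v,v'$ are *mergeable* if $wv=wv'$ for some word $w$. They are *stable* if $wv,wv'$ are mergeable for every word $w$. Stability is an equivalence relation preserved by every letter. A *stable pair* consists of two distinct stable states.

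### 2.2 Multi-Agent Markov Decision Processes

An MMDP has a finite state space $\mathcal S$, finite action spaces $\mathcal A_i$, transition probabilities $T(s'|s,\mathbf a)$, and an initial distribution. Agent $i$ follows a policy $\pi_i(\cdot|s)$.

We fix one ordering of $\mathcal S$ and one of each $\mathcal A_i$, used at all time-steps. Every state and action is generated by applying its conditional quantile function to its own independent uniform noise. This is the noise-monotonic model of Triantafyllou et al. (2024a, Lemma 4.5).

**Effects.** Fix an intervention $do(A_{i,t}:=a_{i,t})$ and a set $\mathbf N$ of agents. Three worlds share the same noise:

- the factual world, with states $S_k$ and trajectory $\tau$;
- the intervened world, with states $S'_k$;
- the mixed world, with states $S''_k$. It keeps the factual actions up to and including time $t$. Afterwards, agents in $\mathbf N$ copy their actions from the intervened world, and the others copy their factual actions.

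The *total counterfactual effect* and the *counterfactual agent-specific effect* on $S_{t+k}=y$ are

$$\mathrm{TCFE}_k(y|\tau)=\Pr(S'_{t+k}=y\,|\,\tau)-\Pr(S_{t+k}=y\,|\,\tau),$$

$$\text{cf-ASE}^{\mathbf N}_k(y|\tau)=\Pr(S''_{t+k}=y\,|\,\tau)-\Pr(S_{t+k}=y\,|\,\tau).$$

## 3 Formalizing Fading Effects

**Definition 3.1 (Fading).** Total counterfactual effects *fade* if there are $c<\infty$ and $\lambda<1$ such that, for every intervention and every $k\ge1$,

$$\mathbb E_\tau\max_y|\mathrm{TCFE}_k(y|\tau)|\le c\lambda^k .$$

Agent-specific effects fade if the same holds for $\text{cf-ASE}_k^{\mathbf N}$ and every $\mathbf N$.

The two expectations equal $\Pr(S'_{t+k}\ne S_{t+k})$ and $\Pr(S''_{t+k}\ne S_{t+k})$, respectively. Ergodicity alone does not make either of them small.

**Proposition 3.2.** *Each of the following occurs in an MMDP whose state process is ergodic.*

1. *Policies are deterministic, and total effects fade under one state ordering but not under another.*
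2. *Policies are deterministic and total effects fade, but agent-specific effects fade under no choice of orderings.*
3. *Policies have full support, and total effects fade under no choice of orderings.*

The first failure is caused by the ordering. The other two are caused by how actions enter the dynamics, and they explain the hypotheses of Theorem 4.3 below.

## 4 Coalescence Results

Our main theorem states that the first failure can always be repaired.

**Theorem 4.1.** *A finite stochastic matrix has a coalescing ordering if and only if it is ergodic.*

If a recurrent state has a self-loop, it suffices to order the states by their distance to it. The general case contains the road coloring theorem. We prove it by induction on the number of states, using the next lemma.

**Lemma 4.2.** *If $P$ is irreducible and is not a permutation matrix, then some ordering has a stable pair.*

The proof studies the map that sends each state to its first possible successor, and assumes that no ordering has a stable pair. It has three parts.

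First, this map has a single cycle, and its height does not depend on the ordering. Second, we find $m$ independent adjacent transpositions of the ordering, each of which switches the cycle between two parallel deterministic paths. At the same time, at most $2m$ states on the cycle lead directly to a state of maximal height. Third, a Fourier argument on the cycle shows that one of the resulting $2^m$ orderings can isolate a single one of these states. This produces a stable pair.

We now return to MMDPs. Given the action orderings, let $\alpha(s)$ be the joint action in which each agent $i$ takes the first action in the support of $\pi_i(\cdot|s)$.

**Theorem 4.3.** *Suppose that $P_\alpha(s,s')=T(s'|s,\alpha(s))$ is ergodic. Then total counterfactual effects fade under some state ordering. If $\alpha$ is also constant, then agent-specific effects fade under the same ordering.*

For deterministic policies, the first hypothesis simply says that the state process is ergodic. For policies with full support, the action orderings can make $\alpha$ any constant joint action. Hence one joint action with an ergodic transition matrix suffices for both kinds of effects to fade.

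## 5 Connections to Road Coloring and Exact Sampling

Consider a directed multigraph in which every vertex has $d$ out-edges. A *road coloring* assigns the colors $1,\dots,d$ bijectively to the out-edges of each vertex. It is *synchronizing* if some sequence of colors leads all vertices to the same vertex. Trahtman (2009) proved that such a coloring exists whenever the graph is finite, strongly connected and aperiodic. We can require all of the local choices to come from one global ordering.

**Corollary 5.1 (Ordered road coloring).** *The vertices of every such graph can be ordered so that coloring each vertex's out-edges $1,\dots,d$ in nondecreasing order of their heads is synchronizing.*

Indeed, for the simple random walk on the graph, color $i$ acts as $f_{i/d}$.

Coupling from the past (Propp and Wilson, 1996) terminates almost surely whenever some composition of its update maps is constant with positive probability. This gives a second consequence.

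**Corollary 5.2.** *The states of every ergodic finite chain can be enumerated so that coupling from the past with inverse transform sampling terminates almost surely.*

## 6 Conclusion

Noise monotonicity can create permanent counterfactual effects in an ergodic Markov chain, but it never forces them: some time-independent ordering removes them. For agent-specific effects, the same conclusion holds when the agents have a default joint action that is always played with positive probability and has ergodic dynamics.

**Future work.** Our proof makes extremal choices, and we do not obtain a polynomial-time algorithm for finding the ordering. We also do not compare the rate of fading with the mixing time. Finally, Theorem 4.3 gives sufficient conditions only, and a full characterization for stochastic policies remains open.

## Impact Statement

A large long-range counterfactual effect may reflect the chosen ordering rather than an agent's conduct. Our result shows that a model without this behavior exists under the stated hypotheses. It does not show that this model is the true one.

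## A List of Appendices

- Appendix B derives Theorem 4.1 from Lemma 4.2.
- Appendices C, D and E contain the three parts of the proof of Lemma 4.2.
- Appendix F proves Theorem 4.3.
- Appendix G proves Proposition 3.2.

## B Proof of Theorem 4.1

If some word is constant, then some power of $P$ has a positive column, so $P$ is ergodic.

Conversely, let $P$ be ergodic. Every transition of positive probability is realized by a letter. Hence some word moves all states into the closed class, one state after another. The quantile maps on that class depend only on its own ordering. We may therefore assume that $P$ is irreducible and aperiodic, and we use induction on $|V|$. The case $|V|=1$ is trivial.

For $|V|>1$, Lemma 4.2 gives an ordering $\sigma$ whose stability relation $\approx$ is not equality. If $v\approx v'$ and $K$ is a class, then

$$E:=\{u:f_u(v)\in K\}=\{u:f_u(v')\in K\}.$$

In particular, $P(v,K)=P(v',K)$. The classes thus carry a smaller irreducible aperiodic chain, which has a coalescing ordering by induction. Let $\sigma'$ list the classes in that order and order each class internally by $\sigma$. Its quantile maps $f'_u$ induce those of the quotient chain. So some word of $\sigma'$ maps $V$ into one class.

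We claim that for $v\approx v'$ and every $u$, there is $u'$ with

$$\big(f'_{u'}(v),f'_{u'}(v')\big)=\big(f_u(v),f_u(v')\big).$$

Let $K$ be the class of $y=f_u(v)$, and let $\mu$ be the length of $E\cap(0,u]$. Then

$$P(v,\{y'\in K:y'<y\})<\mu\le P(v,\{y'\in K:y'\le y\}).$$

The same inequalities hold for $v'$ and $f_u(v')$, with the same $\mu$. We obtain $u'$ by adding to $\mu$ the probability of the classes that precede $K$ in $\sigma'$, which is the same from $v$ and from $v'$.

By the claim, any two states in one class are mergeable under $\sigma'$. Hence all pairs are mergeable under $\sigma'$, and merging pairs repeatedly gives a constant word. ∎

## C Proof of Lemma 4.2: First-Successor Maps

In Appendices C–E we assume, for contradiction:

> $(*)$ $P$ is irreducible, $P$ is not a permutation matrix, and no ordering has a stable pair.

In particular, distinct states have distinct rows, since states with equal rows are merged by every letter.

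Let $G$ be the digraph of positive entries of $P$. For an ordering $\sigma$, let $a(v)$ be the first out-neighbor of $v$. This *first-successor map* is $f_u$ for small $u$.

A vertex is *cyclic* if it lies on a cycle of $a$. The *level* of $v$ is the least $k\ge0$ such that $a^kv$ is cyclic, and that cyclic vertex is the *root* of $v$. The *height* is the maximal level, and vertices attaining it are *top* vertices. The *basin* of a cycle is the set of vertices with root on it.

If $x$ immediately precedes $y$, interchanging them changes $a$ only by redirecting a subset of $a^{-1}(x)$ to $y$. This subset consists of the in-neighbors of $y$ in $a^{-1}(x)$.

**Lemma C.1** (Trahtman, 2009). *If $a$ has positive height, its top vertices do not all have the same root.*

*Proof.* Suppose they do, and let $L$ be the height. Call a set $wV$ of least possible size a minimal image. Every word maps a minimal image injectively onto a minimal image. By irreducibility, some minimal image $K$ contains a top vertex. It contains only one, because $a^L$ merges all top vertices.

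Let $M$ be a positive multiple of all cycle lengths. The minimal images $a^{L-1}K$ and $a^{L-1+M}K$ have the form $K_0\cup\{v\}$ and $K_0\cup\{v'\}$, with $v\ne v'$. Any word followed by a word with minimal image is injective on both sets and maps their union to at most $|K|$ points. It therefore merges $v$ and $v'$. This is a stable pair, contrary to $(*)$. ∎

**Lemma C.2.** *When two consecutive vertices are interchanged, all vertices whose level increases have the same new root. Consequently, all orderings give the same height $L\ge1$.*

*Proof.* Let the new map $a'$ redirect $S\subseteq a^{-1}(x)$ to $y$. Let $v$ have old level $k$ and a larger new level.

If one of $v,\dots,a^{k-1}v$ lies in $S$, then $a'$ takes $v$ to $y$ within $k$ steps. So $y$ is not $a'$-cyclic, and $v$ has the new root of $y$.

Otherwise, $z=a^kv=a'^kv$ is cyclic for $a$ but not for $a'$. Its old cycle must then meet $S$, necessarily in the cyclic predecessor of $x$. Under $a'$, this cycle becomes a path from $x$ through $z$ that continues to $y$. So $v$ has the new root of $x$.

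If both cases occur, then $x$ leads to the non-cyclic vertex $y$, and the two roots agree.

By Lemma C.1, an interchange therefore cannot increase the height. Interchanges are reversible and connect all orderings, so the height is constant. Finally, $G$ has a vertex with two in-neighbors. Placing it first makes $a$ non-injective, so $L\ge1$. ∎

A top vertex $p$ has no preimage under $a$. Its *partner* $x$ is the latest of the vertices $a(v)$, where $v$ ranges over the in-neighbors of $p$. Thus $x$ precedes $p$, and moving $p$ to immediately after $x$ does not change $a$. To *promote* $p$ is to move it to immediately before $x$.

**Lemma C.3.** *Let $p$ be a top vertex with partner $x$ and with root $r$ on the cycle $C$. One of the following holds.*

1. *Promoting $p$ keeps all cycles and creates a new one.*
2. *The vertex $x$ lies on $C$, and its cyclic predecessor is an in-neighbor of $p$. The least $k\ge0$ with $a^kx=r$ satisfies $k\le L$. Promoting $p$ changes the cycles only by replacing $x,\dots,a^{k-1}x$ with $p,\dots,a^{L-1}p$ just before $r$.*

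*Proof.* Place $p$ immediately after $x$. Promotion redirects a nonempty set $S\subseteq a^{-1}(x)$ to $p$. The orbit of $p$ meets $S$, since otherwise the vertices of $S$ would get level $L+1$. So $p$ becomes cyclic. If $S$ contains no cyclic vertex, case 1 holds.

Otherwise, $x\in C$ and $S$ contains its cyclic predecessor. The only non-cyclic vertex in the orbit of $p$ that could lie in $S$ is $a^{L-1}p$. If it does not, the cycle changes as in case 2. The new level of $x$ is $k$, so $k\le L$.

It remains to exclude $a^{L-1}p\in S$, in which case $x=r$. List the basin of $C$ first, in its present order, and list the other vertices by their distance to this basin in $G$. The resulting map agrees with $a$ on the basin and has no cycle other than $C$. By Lemma C.1, it has a top vertex $v$ with root $z\ne x$.

Now interchange $x$ and $p$. The vertices $p,\dots,a^{L-1}p$ form a cycle, and $C$ becomes a path leading into it. The path from $v$ to $z$ is unchanged, so $v$ gets level greater than $L$. This is a contradiction. ∎

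**Lemma C.4.** *Every first-successor map has exactly one cycle.*

*Proof.* Suppose not. Among maps with at least two cycles, take one with the most cyclic vertices. Lemma C.3 must then give case 2 with $k=L$. Since $k<|C|$, this map has a cycle $C$ with $|C|>L$.

Among orderings whose map has $C$ and another cycle, minimize the size of the basin $W$ of $C$. Subject to this, minimize the number of pairs $x<y$ with $x\in W$ and $y\notin W$. Such a pair exists: some edge of $G$ leaves $W$, but $a(W)\subseteq W$. So there is a consecutive such pair.

Interchanging it redirects a set $S\subseteq W$ to $y$ and leaves the map outside $W$ unchanged. If $S$ is empty, the number of pairs decreases. If $S$ is nonempty and misses $C$, the basin shrinks. Hence $S$ meets $C$, and $x$ gets level at least $|C|>L$, a contradiction. ∎

Thus case 2 of Lemma C.3 always holds. We write $Z$ for the cycle and $\ell$ for its length. There is a *phase* function $\theta:V\to\mathbb Z_\ell$, unique up to an additive constant, with $\theta(av)=\theta(v)+1$. It is bijective on $Z$. Two vertices have the same phase exactly when $a^L$ merges them.

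## D Proof of Lemma 4.2: Constructing Independent Switches

A *fork* consists of two disjoint paths in $G$, called its *branches*, with the same positive number of vertices. Every non-final vertex of a branch must have out-degree one. The first vertices of the branches are the *starts*, and the last are the *ends*. Given an ordering, the branch with the earlier start is *active*.

We will fix the ordering from the front, adding one fork at a time. Let $\Pi$ be a list of distinct vertices that contains $m$ specified disjoint forks, with the two starts of each fork consecutive in the list. An ordering is *compatible of type* $\varepsilon\in\{0,1\}^m$ if it begins with $\Pi$, with the starts of fork $i$ interchanged when $\varepsilon_i=1$.

**Definition D.1.** The list $\Pi$ is a *frame* if every compatible ordering satisfies the following.

- **(F1)** The set $Z\cap\Pi$ depends only on the type. Every vertex of $\Pi$ has the phase of a vertex of $Z\cap\Pi$.
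- **(F2)** The active branch of each fork lies on $Z$, and the two ends have the same image under $a$. Interchanging the starts changes the cycle only by replacing this branch with the other one.
- **(F3)** At most $2m$ vertices of $Z$ have both an out-neighbor in $\Pi$ and a top out-neighbor.

By (F2), inactive branches are disjoint from $Z$, and interchanging starts preserves the phase function. The empty list is a frame.

Fix a frame $\Pi$. A vertex is *captured* if it has an out-neighbor in $\Pi$. Its image under $a$ then depends only on the type. A vertex is *free* if it has an uncaptured in-neighbor.

A compatible ordering is *long* if it maximizes $\ell$ among compatible orderings. It is *extremal* if it is long and, subject to this, its free top vertices have as few distinct roots as possible. Counting their phases gives the same number.

**Lemma D.2.** *Let $\sigma$ be long, and let $p$ be a free top vertex with partner $x$ and root $r$. Then $a^Lx=r$ and $L<\ell$. None of $x,\dots,a^{L-1}x$ has the phase of a vertex of $\Pi$. If $\sigma$ is extremal, promoting $p$ gives an extremal ordering that again has a free top vertex with root $r$.*

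*Proof.* Since $p$ is free, $x\notin\Pi$. So promotion preserves compatibility and type. It increases $\ell$ by $L-k\ge0$, which forces $k=L$ and hence $L<\ell$. The vertices $x,\dots,a^{L-1}x$ leave the cycle. By (F1), they are not in $\Pi$ and share no phase with $\Pi$.

Since $\theta(p)=\theta(x)$, promotion preserves the phase function. It makes $x$ a top vertex with root $r$. Moreover, $x$ is free, because its former cyclic predecessor was mapped outside $\Pi$. By Lemma C.2, every new top vertex has root $r$. So the number of phases of free top vertices does not increase. ∎

For a compatible ordering $\sigma$, delete from $G$ every out-edge of each captured vertex $v$, except the edge to $a(v)$. Let $\operatorname{dist}(v)$ be the distance from $v$ to $Z$ in the remaining graph. To *sort* $\sigma$ is to reorder $V\setminus\Pi$ by increasing $\operatorname{dist}$, breaking ties by $\sigma$.

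**Lemma D.3.** *Sorting preserves the image of every vertex mapped into $Z$, and it makes every level equal to $\operatorname{dist}$. Sorting an extremal ordering preserves extremality and the set of roots of free top vertices.*

*Proof.* Captured vertices keep their images. Every other vertex is sent to the $\sigma$-first of its out-neighbors of least distance. This proves the first sentence, and in particular $Z$ is preserved.

A top vertex of the sorted ordering has distance $L$. Its old path to $Z$ was therefore a shortest path, and is retained. So the set of roots of free top vertices can only shrink. By extremality, it does not. ∎

Let $N^t(p)$ be the set of endpoints of walks in $G$ that start at $p$ and have $t$ edges.

**Lemma D.4.** *Let $\sigma$ be sorted and extremal, and let $p$ be a free top vertex with root $r$. Then $N^t(p)$ is disjoint from $\Pi\cup Z$ for $0\le t<L$, and $a$ maps $N^{L-1}(p)$ to $r$.*

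*Moreover, let $c$ be any path in $G$ with $L$ vertices that starts at $p$. There is an extremal ordering with the same cycle whose first-successor map follows $c$ and still maps $N^{L-1}(p)$ to $r$.*

*Proof.* The set $\Pi\cup Z$ is an initial segment of $\sigma$. In this proof we rearrange only the remaining vertices, so every ordering considered is long and has cycle $Z$. Form $\Gamma\subseteq G$ by keeping only the edge to $a(v)$ at each vertex $v$ with an out-neighbor in $\Pi\cup Z$. Other vertices keep all their edges.

The graph $\Gamma$ has no cycle outside $Z$. Otherwise, take a shortest one and place its vertices outside $\Pi$ directly after the initial segment. The first-successor map then follows this cycle, contrary to Lemma C.4.

Order the remaining vertices by decreasing length of their longest $\Gamma$-path to $Z$, where paths stop on reaching $Z$. These lengths become the levels, so they are at most $L$. Since $\operatorname{dist}(p)=L$, every $\Gamma$-path from $p$ to $Z$ has exactly $L$ edges. In particular, the sets $\Gamma^t(p)$ of vertices reached in $t$ steps are pairwise disjoint for $0\le t\le L$.

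Take any such path, and move its vertices outside $\Pi\cup Z$ to directly after the initial segment of $\sigma$. The new map follows the path, so $p$ remains a top vertex. Its partner $x$ is unchanged: since $x\in Z$, all in-neighbors of $p$ are mapped into the initial segment. By Lemma D.2, the path ends at $a^Lx=r$.

Thus, under $\sigma$, every vertex of $\Gamma^t(p)$ has phase $\theta(x)+t$. For $t<L$, it lies outside $\Pi$ by Lemma D.2. Hence, for $t<L-1$, vertices of $\Gamma^t(p)$ are not mapped into $\Pi\cup Z$, and they keep all their edges. So $\Gamma^t(p)=N^t(p)$ for $t<L$, which proves the first assertion.

For the second assertion, use the rearrangement above for $c$. Images in $Z$ are preserved, and every changed image lies on $c$. Each vertex therefore either keeps its path to $Z$ or gets root $r$. So the ordering remains extremal. ∎

**Lemma D.5.** *If an extremal ordering has a free top vertex, then there is a frame with $m+1$ forks.*

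*Proof.* **Step 1: finding a fork.** Choose a sorted extremal ordering and a free top vertex $p$, with root $r$. If possible, choose them so that some $v\in N^t(p)$ with $t\le L-2$ has out-degree at least two. We call this the *branching case*. In this case, take $t$ maximal for the chosen $p$, and let $c=(c_0,\dots,c_{L-1})$ be a path from $p$ through $v$. Otherwise, let $c$ be the unique path with $L$ vertices from $p$.

Make the map follow $c$ by Lemma D.4, promote $p$, and sort. By Lemmas D.2 and D.3, the result is extremal, its cycle contains $c$ followed by $r$, and it has a free top vertex $p'$ with root $r$. The partner of $p'$ is $p$, by Lemma D.2. Move $p'$ to immediately after $p$, and call this ordering $\sigma^*$. Put

$$H_t=N^t(p)\cup N^t(p'),\qquad H=H_0\cup\dots\cup H_{L-1}.$$

By Lemma D.4, $H$ is disjoint from $\Pi$, and $c$ is disjoint from $N^t(p')$ for every $t<L$.

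Under $\sigma^*$, all of $H_{L-1}$ is mapped to $r$. For $N^{L-1}(p')$ this is Lemma D.4. For $N^{L-1}(p)$, promotion redirected only preimages of a vertex other than $r$, and sorting preserved images on the cycle. Comparing phases and using $L<\ell$, we see that the $H_t$ are pairwise disjoint and that $r\notin H$.

In the branching case, let $s$ be the successor of $v$ on $c$, and let $s'$ be another out-neighbor of $v$. By maximality of $t$, their paths to $H_{L-1}$ have out-degree one at all non-final vertices. These paths are disjoint, since otherwise two distinct vertices would have equal rows. They form the new fork.

In the other case, our initial choice implies that $p'$ also has a unique path to $H_{L-1}$. This path and $c$ form the new fork.

Define $\Pi'$ by appending to $\Pi$:

1. the vertices $p,p'$, together with $r$ if $r\notin\Pi$, in their $\sigma^*$-order;
2. the rest of $c$, with $s'$ immediately after $s$ in the branching case;
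3. the rest of $H$.

Let $\sigma$ be any ordering compatible with $\Pi'$, and let $a$ be its map. It is also compatible with $\Pi$, so the frame properties of $\Pi$ hold for it.

**Step 2: $a$ is constant on $H_{L-1}$.** Every vertex preceding $r$ in $\sigma$ also precedes it in $\sigma^*$, with one possible exception. The vertex $r$ may be a start of an old fork whose other start $r'$ now precedes it. Outside this case, $H_{L-1}$ is still mapped to $r$.

In the exceptional case, we show that $H_{L-1}$ is mapped to $r'$. Suppose that some $e\in H_{L-1}$ has no edge to $r'$. Take a $\Pi$-compatible ordering of the same type in which a path through $H_0,\dots,H_{L-1}$ ending at $e$ comes directly after $\Pi$. Its map follows this path and then goes to $r$, which is non-cyclic by (F2). The first vertex of the path has level greater than $L$, a contradiction.

**Step 3: the new fork satisfies (F2).** Suppose first that the new starts are not interchanged. Then $a$ follows $c$, because $c_t$ is the first vertex of $H_t$.

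Let $q$ be the cyclic predecessor of $p$ under $\sigma^*$. Every vertex preceding $p$ in $\sigma$ also precedes it in $\sigma^*$, so $a(q)=p$. Thus $p$ has level less than $L$, and $c_{L-1}$ is cyclic. By Step 2, no other vertex of $H_{L-1}$ is cyclic. In particular, $a^{L-1}p'$ is not cyclic, so $p'$ is a top vertex.

By Lemma C.3 applied to $\sigma^*$, the vertex $q$ is an in-neighbor of $p'$. Since $a(q)=p$ and $p$ immediately precedes $p'$, the partner of $p'$ under $\sigma$ is $p$. Lemma C.3 now shows that $p$ is cyclic and that its cyclic predecessor has an edge to $p'$.

So $c$ lies on the cycle. In both cases, the cyclic predecessor of the active start has an edge to the other start. Interchanging the starts redirects this predecessor and no other cyclic vertex. By Step 2, the other branch rejoins the cycle at the same vertex. This proves (F2).

**Step 4: (F1) and (F3).** By Steps 2 and 3, $Z$ contains exactly one vertex of each $H_t$. This vertex is determined by the type and has the common phase of $H_t$. If $r\notin\Pi$, then $r$ is cyclic as well. This proves (F1).

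A cyclic vertex with an out-neighbor in $\Pi'$ but none in $\Pi$ is mapped into $\Pi'\setminus\Pi$. So it either lies in $H$ or is the predecessor of the cyclic vertex of $H_0$. For $t\le L-2$, all out-neighbors of $H_t$ lie in $H_{t+1}$ and have level less than $L$. Hence at most two additional vertices are counted in (F3). ∎

**Lemma D.6.** *There are $m\ge1$ disjoint forks and orderings $\sigma_\varepsilon$, $\varepsilon\in\{0,1\}^m$, that differ only by interchanging the consecutive starts of these forks and that satisfy (F2). For every $\varepsilon$, the set $Q_\varepsilon$ of cyclic vertices with a top out-neighbor satisfies $1\le|Q_\varepsilon|\le2m$.*

*Proof.* Take a frame with the most forks. By Lemma D.5, it has a long ordering without free top vertices.

Interchanging the starts of a fork keeps the ordering long. It also creates no free top vertex. Indeed, such a vertex would have increased its level, as would the formerly active start. By Lemma C.2, its root would be the common image of the fork's ends. The cyclic predecessor of this root lies in $\Pi$, contrary to Lemma D.2.

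Hence, in all $2^m$ orderings obtained this way, every in-neighbor of a top vertex is captured. Property (F3) gives $|Q_\varepsilon|\le2m$. Lemma C.3 gives $Q_\varepsilon\ne\emptyset$, so $m\ge1$. ∎

## E Proof of Lemma 4.2: Choosing the Switches

Take the orderings of Lemma D.6. They share $\ell$ and $\theta$. Let $z_\varepsilon(t)$ be the cyclic vertex of phase $t$ under $\sigma_\varepsilon$. We write $w^\varepsilon$ for the action of a word under $\sigma_\varepsilon$, and we omit $\varepsilon$ when it is fixed.

The ends $e_i,e_i'$ of fork $i$ have a common phase $t_i$. These phases are distinct, because the active branches are disjoint parts of the cycle. For any $\varepsilon,\varepsilon'$:

- **(E1)** $z_\varepsilon(t)$ and $z_{\varepsilon'}(t)$ are equal, or are corresponding vertices of the two branches of a fork $i$ with $\varepsilon_i\ne\varepsilon'_i$.
- **(E2)** $f^\varepsilon_u(v)$ and $f^{\varepsilon'}_u(v)$ are equal, or are the two starts of such a fork.

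Property (E2) holds because interchanging consecutive vertices only redistributes their two adjacent noise intervals.

For an integer $j\ge1$, call fork $i$ *$j$-hidden at $\varepsilon$* if

$$j\,\theta(w^\varepsilon e_i)=j\,\theta(w^\varepsilon e_i')\quad\text{in }\mathbb Z_\ell\text{ for every word }w.$$

Every fork is $\ell$-hidden. No fork is 1-hidden, since its ends would then be a stable pair. In particular, $\ell\ge2$.

**Step 1: restricting to a subgroup.** Suppose that, for some $d\ge2$ and some $\varepsilon^\circ$, at least $\lfloor d/2\rfloor$ forks are $d$-hidden at $\varepsilon^\circ$. Choose such a pair with $d$ minimal, and let $I$ consist of exactly $\lfloor d/2\rfloor$ of these forks. If there is no such pair, let $d=\ell$, let $I$ contain all forks, and let $\varepsilon^\circ$ be arbitrary.

Put $n=|I|$. In both cases,

$$1\le n\le d/2,\qquad \min(d,2m)\le 2n+1,\tag{2}$$

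and

$$\text{for }2\le j\le n,\text{ fewer than }\lfloor j/2\rfloor\text{ forks are }j\text{-hidden at any }\varepsilon.\tag{3}$$

Let $\mathcal E$ be the set of $2^n$ types that agree with $\varepsilon^\circ$ outside $I$. Write $v\sim v'$ if $d\,\theta(w^{\varepsilon^\circ}v)=d\,\theta(w^{\varepsilon^\circ}v')$ for every word $w$. This equivalence relation is preserved by the letters of $\varepsilon^\circ$, and it relates corresponding vertices of every fork in $I$. By (E2), it is preserved by the letters of every $\varepsilon\in\mathcal E$. By (E1), $z_\varepsilon(t)\sim z_{\varepsilon^\circ}(t)$ for $\varepsilon\in\mathcal E$.

Since $a$ rotates the cycle, the $\sim$-classes on the cycle correspond to the cosets of a subgroup $D\le\mathbb Z_\ell$. This subgroup is the same for all $\varepsilon\in\mathcal E$. The map $a^{L\ell}$ sends $v$ to $z(\theta(v))$. Hence $v\sim v'$ implies $\theta(v)-\theta(v')\in D$.

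It follows that the forks in $I$ are $|D|$-hidden at $\varepsilon^\circ$. Also $dD=0$, so $2\le|D|\le d$. In the first case, minimality gives $|D|=d$. In the second case, all vertices are related and $D=\mathbb Z_\ell$. Thus:

- **(E3)** $|D|=d$. For $\varepsilon\in\mathcal E$, every word maps the cyclic vertices with phases in one coset of $D$ to vertices with phases in one coset of $D$.

**Step 2: Fourier modes.** Let words act linearly on $\mathbb C^V$ by $w\delta_v=\delta_{wv}$. Put $\omega=\exp(2\pi\mathrm i/\ell)$. For a coset $K$ of $D$, an integer $k$, and $\varepsilon\in\mathcal E$, define

$$\xi^\varepsilon_{K,k}=\sum_{t\in K}\omega^{kt}\delta_{z_\varepsilon(t)},\qquad R_\varepsilon=\operatorname{span}\{w^\varepsilon\xi^\varepsilon_{K,0}: w\text{ a word},\ K\text{ a coset}\}.$$

The space $R_\varepsilon$ is invariant under all words of $\sigma_\varepsilon$. Regard $\varphi_k(v)=\omega^{-k\theta(v)}$ as a linear functional. Call $k$ *present at $\varepsilon$* if $\varphi_k$ does not vanish identically on $R_\varepsilon$.

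Zero is present. Since $R_\varepsilon$ has a real spanning set, $k$ is present exactly when $-k$ is. We claim that

$$k\text{ present at }\varepsilon\ \Longrightarrow\ \xi^\varepsilon_{K,k}\in R_\varepsilon\text{ for every coset }K.\tag{4}$$

Take a spanning vector on which $\varphi_k$ is nonzero, and apply $a^{L\ell}$. By (E3), the resulting vector $\mu\in R_\varepsilon$ is supported on the cyclic vertices of one coset $K'$. It still satisfies $\varphi_k(\mu)\ne0$, and

$$\sum_{h\in D}\omega^{kh}a^h\mu=\varphi_k(\mu)\,\xi_{K',k}.$$

Powers of $a$ give the other cosets, up to nonzero scalars. This proves (4).

**Step 3: some type has all low frequencies.** The following argument is modeled on the BCH and Singleton bounds from coding theory. For $1\le j\le n$, let $\mathcal E_j\subseteq\mathcal E$ be the set of types at which $j$ is the least positive integer that is not present.

*Claim. If $\varepsilon,\varepsilon'\in\mathcal E_j$ differ exactly on a set $\Delta$ with $|\Delta|\le2j-1$, then every fork in $\Delta$ is $j$-hidden at $\varepsilon$.*

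Suppose not. Let $g$ be a shortest word such that $\varphi_j(g^\varepsilon e_i)\ne\varphi_j(g^\varepsilon e_i')$ for some $i\in\Delta$.

Consider two corresponding vertices of a fork in $\Delta$. Whatever letters are applied, they move along their branches with equal phases until they reach the ends. So $\varphi_j\circ w^\varepsilon$ takes equal values on them whenever $|w|<|g|$. It also does so when $|w|=|g|$, unless they are the ends.

By (E2) and induction on $|w|$, splitting off the first letter applied, we obtain

$$\varphi_j\circ w^\varepsilon=\varphi_j\circ w^{\varepsilon'}\qquad\text{for }|w|\le|g|.$$

Since $j$ is present at neither type, the functional $\psi=\varphi_j\circ g^\varepsilon=\varphi_j\circ g^{\varepsilon'}$ vanishes on both $R_\varepsilon$ and $R_{\varepsilon'}$. By (4) and (E1), for every coset $K$ and every $|k|<j$,

$$0=\psi(\xi^\varepsilon_{K,k})-\psi(\xi^{\varepsilon'}_{K,k})=\sum_{i\in\Delta:\ t_i\in K}\pm\,\omega^{kt_i}\big(\psi(e_i)-\psi(e_i')\big),$$

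where the signs do not depend on $k$. This is a Vandermonde system with $2j-1$ consecutive exponents and at most $2j-1$ distinct nodes. So $\psi(e_i)=\psi(e'_i)$ for all $i\in\Delta$, contrary to the choice of $g$. The claim follows.

Partition $\mathcal E$ into subcubes of dimension $\min(n,2j-1)$. By the claim, each subcube contains at most one element of $\mathcal E_j$ if $j=1$. By the claim and (3), it contains at most $2^{\lfloor j/2\rfloor-1}$ elements if $j\ge2$. Therefore

$$\frac{|\mathcal E_j|}{|\mathcal E|}\le\begin{cases}1/2,&j=1,\\ 2^{-\lceil j/2\rceil-2},&2\le j<n,\\ 2\cdot2^{-\lceil n/2\rceil-2},&j=n\ge2.\end{cases}$$

The infinite sum $\sum_{j\ge2}2^{-\lceil j/2\rceil-2}$ equals $3/8$, and the extra factor at $j=n$ adds at most $1/8$. Our sum is finite, so the total density is strictly less than $1/2+3/8+1/8=1$.

Hence there is $\varepsilon\in\mathcal E$ at which every $k$ with $|k|\le n$ is present. Fix this type, and write $R=R_\varepsilon$.

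**Step 4: isolating one top vertex.** Choose $q\in Q_\varepsilon$, and let $K$ be the coset containing its phase. By Lemma D.6 and (2), at most $2n+1$ vertices of $Q_\varepsilon$ have their phase in $K$. By Vandermonde interpolation, some linear combination $\xi\in R$ of the vectors $\xi_{K,k}$ with $|k|\le n$ has coefficient 1 at $q$ and coefficient 0 on the rest of $Q_\varepsilon$.

Choose $u$ such that $p=f_u(q)$ is a top vertex. Then $f_u\xi$ has coefficient 1 at $p$ and 0 at all other top vertices. The operator $a^{L-1}-a^{L-1+\ell}$ annihilates $\delta_y$ for every non-top vertex $y$. Applying it to $f_u\xi$ gives

$$\delta_v-\delta_{v'}\in R,\qquad v=a^{L-1}p,\quad v'=a^{L-1+\ell}p.\tag{5}$$

Here $v\ne v'$, because $v'$ is cyclic and $v$ is not.

**Step 5: obtaining a stable pair.** Call a subset $B$ of a coset *collapsible* if some word maps $\{z(t):t\in B\}$ to one vertex. Translates of collapsible sets are collapsible, because $a$ rotates the cycle. Let $b$ be the largest size of a collapsible set.

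If $b=d$, every coset is collapsible. All $\sim$-related pairs are then mergeable, and hence stable. The ends of a fork in $I$ contradict $(*)$. So $b<d$.

Let $B$ be any collapsible set of size $b$, contained in a coset $K'$. Define

$$\beta_B(y)=\mathbf 1[\theta(y)\in B]-\frac bd\,\mathbf 1[\theta(y)\in K'].$$

We show that $\beta_B$ vanishes on every spanning vector $w\xi_{K,0}$ of $R$. By (E3), the phases in the support of this vector lie in one coset. If that coset is not $K'$, there is nothing to prove. Otherwise, for $h\in D$, the set

$$\{t\in K:\theta(wz(t))\in B+h\}$$

is collapsible, so it has at most $b$ elements. The sizes of these $d$ sets sum to $db$. Each therefore has exactly $b$ elements, and $\beta_B(w\xi_{K,0})=b-b=0$.

Now let $w$ be any word, and choose a collapsible set $B$ of size $b$ that contains $\theta(wv)$. By (5),

$$\beta_B(wv')=\beta_B(wv)=1-b/d>0.$$

So $\theta(wv')\in B$ as well, and $wv,wv'$ are mergeable. Thus $v,v'$ is a stable pair. This contradicts $(*)$ and proves Lemma 4.2. ∎

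## F Proof of Theorem 4.3

By Theorem 4.1, $P_\alpha$ has a coalescing ordering. Use it as the state ordering, and let $(u_1,\dots,u_\nu)$, with $\nu\ge1$, be a constant word.

Divide the transitions from time $t+1$ onward into blocks of length $\nu$. Call a block *good* if both of the following hold:

- every action noise in the block is at most the smallest positive policy probability;
- the state noises in the block induce the maps $f_{u_1},\dots,f_{u_\nu}$ of $P_\alpha$.

Blocks are good independently, with a common probability $\eta>0$.

During a good block, the factual and intervened worlds each play $\alpha(s)$ in their current state $s$. Their states therefore agree at the end of the block, and they agree forever afterwards. Hence

$$\Pr(S'_{t+k}\ne S_{t+k})\le(1-\eta)^{\lfloor(k-1)/\nu\rfloor}.$$

If $\alpha$ is constant, both worlds play the same joint action throughout a good block. The mixed world copies its actions from them, so it plays this action too. All three states then agree at the end of the block. From that time on, the first two worlds take identical actions, and so does the third. The same bound therefore holds for $\Pr(S''_{t+k}\ne S_{t+k})$, for every $\mathbf N$. ∎

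## G Proof of Proposition 3.2

**Part 1.** One agent starts in state 1 and always takes an action with the transition matrix (1). An alternative action has transition law $P(2,\cdot)$ from every state. Intervene with this action at time 0.

Under $1<2<3$, the pair $(S_1,S_1')$ is $(1,2)$ or $(2,3)$. Exactly one world is in state 2 at every later time, so $|\mathrm{TCFE}_k(2|\tau)|=1$ for all $k\ge1$ and all $\tau$. Under $2<1<3$, each step after any intervention merges the worlds with probability at least $1/2$.

**Part 2.** Let states and actions be bits, with $S_0=0$ and

$$S_{t+1}=S_t\oplus A_{1,t}\oplus A_{2,t}.$$

Agent 1 always plays 0, and agent 2 plays $S_t$. The model is deterministic, so the orderings are irrelevant. Under these policies every state moves to 0. Thus the state process is ergodic, and all total effects vanish for $k\ge2$.

Intervene with $A_{1,0}:=1$ and take $\mathbf N=\{2\}$. In the intervened world, agent 2 plays 1 at time 1 and plays 0 afterwards. The mixed world copies these actions, starting from $S''_1=0$. Hence $S''_k=1$ and $\text{cf-ASE}_k^{\{2\}}(1|\tau)=1$ for all $k\ge2$.

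**Part 3.** Use the environment of Part 2, but let both agents play uniformly at random. The state process mixes in one step. Since the policies do not depend on the state, the factual and intervened worlds take the same actions after time 0, under any orderings. The intervention $A_{1,0}:=1$ changes the factual action with probability $1/2$. On this event, the two states differ forever. ∎
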